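# Parity and stochastic domination for complex Wishart spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the inclusion couplings supplied by Lyons' theorem can be extended. Let $\mathcal X_{m,n}$, $m\le n$, be the set of squared singular values of an $m\times n$ standard complex Gaussian matrix. Basu and Ganguly (2019) showed that $\mathcal X_{m-1,n+1}$ can be realized as a subset of $\mathcal X_{m,n}$. Their argument, developed in Tripathi's thesis, decides whether $\mathcal X_{m,n}$ can be realized inside $\mathcal X_{m',n'}$ whenever $m+n$ and $m'+n'$ have the same parity.

We prove that for opposite parities inclusion forces $m'\ge(1+c)m$, where $c>0$ depends only on $n-m$. Conversely, inclusion holds if $n'-m'\le n-m$ and $m'\ge Cn$, with $C$ absolute. For example, $\mathcal X_{m,m+2}$ fits inside the spectrum of a square matrix of size $m+1$, whereas for large $m$ the least size that accommodates $\mathcal X_{m,m+1}$ lies between $3m/2$ and a constant times $m$. The upper bound rests on a strengthening of Lyons' theorem for finite rank projections: the odds of an increasing event are superadditive over orthogonal sums.

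We also show that the Basu–Ganguly inclusion fails for Meixner ensembles, for all $2\le m\le n$ and $0<q<1$, when they are translated so that the rightmost particle is the last passage time.

# 1. Determinantal processes and inclusion

This chapter fixes notation, records what Lyons' theorem gives for Wishart matrices, and isolates the case it leaves open.

## 1.1 Definitions and examples

Let $E$ be a locally compact Polish space with a Radon measure $\mu$. Let $H\subset L^2(E,\mu)$ be a complex subspace with orthonormal basis $\varphi_1,\dots,\varphi_d$, and let $\Pi_H$ be the orthogonal projection onto it. We write $\mathbf P^H$ for the law of the set $\{x_1,\dots,x_d\}$ when $(x_1,\dots,x_d)$ has density $|\det(\varphi_i(x_j))|^2/d!$. This is a determinantal process with intensity $\sum_i|\varphi_i|^2$.

An event is a measurable family of finite subsets of $E$. It is *increasing* if it is closed under adding points, and *decreasing* if its complement is increasing. We write $\mathcal X\prec\mathcal X'$ if every increasing event is at least as likely for $\mathcal X'$ as for $\mathcal X$. By Strassen's theorem [12], this is equivalent to the existence of a coupling with $\mathcal X\subset\mathcal X'$. In particular, it forces the intensities to be ordered.

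**Theorem 1 (Lyons).** *If $H_1\subset H$, then $\mathbf P^{H_1}\prec\mathbf P^H$.*

The discrete case is in [9]. For general spaces see Goldman [7], Lyons [10], and the direct proof of Tripathi [14, Chapter 3].

**Example 2 (Wishart ensemble).** Let $1\le m\le n$ and $a=n-m$. Let $\mathcal X_{m,n}$ be the set of eigenvalues of $AA^*$, where $A$ is $m\times n$ with independent standard complex Gaussian entries. Its density is proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i x_i^ae^{-x_i}$. Its law is therefore $\mathbf P^{V_{m,a}}$, where
$$V_{m,a}=\{p(x)\,x^{a/2}e^{-x/2}:\ p\in\mathbb C[x],\ \deg p<m\}\subset L^2(0,\infty).$$
An orthonormal basis, and the intensity, are given by
$$\varphi_k(x)=\sqrt{\tfrac{k!}{(k+a)!}}\;L_k^{(a)}(x)\,x^{a/2}e^{-x/2}\quad(0\le k<m),\qquad \rho_{m,a}=\sum_{k<m}\varphi_k^2 .$$

For a second pair $m'\le n'$ we always write $a'=n'-m'$.

**Proposition 3.** *If $\mathcal X_{m,n}\prec\mathcal X_{m',n'}$, then $a'\le a$ and $m+n\le m'+n'$. When $a-a'$ is even, these conditions are also sufficient.*

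*Proof.* The intensity $\rho_{m,a}$ has order $x^a$ at zero and $x^{m+n-2}e^{-x}$ at infinity, which gives necessity. If $a-a'$ is even, the conditions give $V_{m,a}\subset V_{m',a'}$, and Theorem 1 applies. ∎

## 1.2 Earlier work and the odd case

The sufficiency in Proposition 3 is the argument of Basu and Ganguly [3, Theorem 1.5], who credit it to Krishnapur. Tripathi [14, Chapter 5] applies it to the Wishart and Jacobi ensembles and points out that it does not carry over directly to the Meixner ensemble. The later comparisons of Baslingker [1, 2] cover $\beta$-ensembles, but they order the top eigenvalues or their sums, and do not concern inclusion.

When $a-a'>0$ is odd, no choice of a subspace of $V_{m',a'}$ produces $\mathcal X_{m,n}$, even if the choice is random. The resulting intensity would be $x^{a'}e^{-x}$ times a polynomial that is non-negative on $\mathbb R$, and such a polynomial cannot vanish to odd order at zero.

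Theorem 1 extends to ordered positive contractions [4, 9], and sharper comparisons with product measures are known [11]. Neither covers this situation. Lyons [10, §2.4] asks for further sufficient conditions for domination. We know of no earlier result on the odd case.

Chapter 2 provides a new sufficient condition. Chapter 3 proves lower and upper bounds in the odd case, which have the same order when $a$ is fixed. Chapter 4 treats the Meixner ensemble.

# 2. A stronger form of stochastic domination

Theorem 1 leaves no room to perturb the smaller process. In this chapter we show that there is room when the larger space contains several nearly orthogonal subspaces.

## 2.1 Superadditivity of the odds

Put $\operatorname{odds}(p)=p/(1-p)\in[0,\infty]$.

**Theorem 4.** *Let $H_1,\dots,H_L$ be non-zero subspaces of a finite dimensional space $H\subset L^2(E,\mu)$. Let $c_l>0$ satisfy $\sum_lc_l\Pi_{H_l}\le\Pi_H$. Then, for every increasing event $\mathcal A$,*
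$$\operatorname{odds}\big(\mathbf P^H(\mathcal A)\big)\ \ge\ \sum_{l=1}^Lc_l\operatorname{odds}\big(\mathbf P^{H_l}(\mathcal A)\big).$$

The case $L=c_1=1$ is Theorem 1. The test vector used below comes from Lyons' proof and appears in determinant form in [14]. The additional step is to use several such vectors at once.

Let $\Lambda^k$ be the space of antisymmetric functions in $L^2(E^k)$. For $f\in\Lambda^k$ and $g\in\Lambda^j$, let $f\wedge g$ be $\binom{k+j}{k}^{1/2}$ times the orthogonal projection of $f\otimes g$ onto $\Lambda^{k+j}$. We use three standard facts.

- The value of $f\wedge g$ at a configuration $S$ is a linear combination of products $f(S_1)g(S\setminus S_1)$ with $S_1\subset S$.
- The $k$-fold wedges of an orthonormal basis of $L^2(E)$ form an orthonormal basis of $\Lambda^k$. We call them basis wedges.
- If $\Psi$ is the wedge of an orthonormal basis of $H$, then $\mathbf P^H(\mathcal A)=\|1_{\mathcal A}\Psi\|^2$.

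Let $d=\dim H$. For each $l$, choose an orthonormal basis of $L^2(E)$ adapted to $H_l\oplus(H\ominus H_l)\oplus H^\perp$. Consider the basis wedges in $\Lambda^d$ that contain every basis vector of $H\ominus H_l$ and omit at least one basis vector of $H_l$. Let $R_l$ be the projection onto their closed span.

**Lemma 5.** *Under the assumptions of Theorem 4, $\sum_lc_lR_l\le I$.*

*Proof.* For a self-adjoint operator $B$ on $H$, extended by zero on $H^\perp$, define
$$\mathcal N(B)=(\operatorname{tr}B)\,I-\sum_{i=1}^dB^{(i)}\qquad\text{on }\Lambda^d,$$
where $B^{(i)}$ acts on the $i$-th variable. On a wedge of eigenvectors of $B$, this operator multiplies by the sum of the eigenvalues of the omitted eigenvectors. Hence the linear map $B\mapsto\mathcal N(B)$ preserves positivity.

Let $S_j$, $0\le j\le d$, be the projection onto the eigenspace of $\mathcal N(\Pi_H)$ with eigenvalue $j$. In the $l$-th basis, the operators $S_j$, $R_l$ and $\mathcal N(\Pi_{H_l})$ are all diagonal. A basis wedge in the range of $R_lS_j$ omits exactly $j$ basis vectors of $H$, all of them from $H_l$. Therefore $R_lS_0=0$ and
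$$jR_lS_j\le S_j\,\mathcal N(\Pi_{H_l})\,S_j .$$
Multiplying by $c_l$ and summing gives
$$j\sum_lc_lR_lS_j\le S_j\,\mathcal N(\Pi_H)\,S_j=jS_j.$$
Divide by $j$ and sum over $j\ge1$. ∎

*Proof of Theorem 4.* Put $p=\mathbf P^H(\mathcal A)$, $p_l=\mathbf P^{H_l}(\mathcal A)$ and $\mathcal D=\mathcal A^c$. We may assume $p<1$. Let $\Psi_l$ and $\Phi_l$ be the wedges of the bases of $H_l$ and $H\ominus H_l$, with phases chosen so that $\Psi_l\wedge\Phi_l=\Psi$. Write
$$1_{\mathcal A}\Psi_l=p_l\Psi_l+v_l,\qquad v_l\perp\Psi_l,\qquad\|v_l\|^2=p_l(1-p_l),$$
and set $z_l=v_l\wedge\Phi_l$.

Wedging with $\Phi_l$ kills the basis wedges that contain a vector of $H\ominus H_l$. It sends the others to distinct basis wedges, up to phase. Since $v_l\perp\Psi_l$, it follows that
$$R_lz_l=z_l,\qquad z_l\perp\Psi,\qquad\|z_l\|^2\le p_l(1-p_l).$$

Because $\mathcal A$ is increasing, the function $(1_{\mathcal A}\Psi_l)\wedge\Phi_l=p_l\Psi+z_l$ vanishes on $\mathcal D$. Let $y=1_{\mathcal D}\Psi-(1-p)\Psi$. Then $\|y\|^2=p(1-p)$ and
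$$\langle y,z_l\rangle=\langle1_{\mathcal D}\Psi,z_l\rangle=-p_l(1-p).$$
By Cauchy–Schwarz,
$$p_l^2(1-p)^2\le\|R_ly\|^2\,p_l(1-p_l).$$
Thus $p_l<1$ and $(1-p)^2\operatorname{odds}(p_l)\le\|R_ly\|^2$. Lemma 5 now yields
$$(1-p)^2\sum_lc_l\operatorname{odds}(p_l)\le\|y\|^2=p(1-p).\qquad∎$$

**Remark 6.** The right side of Theorem 4 cannot be multiplied by a constant larger than one. Take $E$ discrete, $H$ the orthogonal sum of the $H_l$, $c_l=1$ and $\mathcal A=\{x\in\mathcal X\}$. Then $p=\sum_lp_l$, and the two sides agree to first order as $p\to0$.

## 2.2 Rare decreasing events

For very unlikely decreasing events, we will need a product bound as well.

**Lemma 7.** *Let $H_1,H_2\subset H$ have dimension $m$, and suppose $\|\Pi_{H_1}\Pi_{H_2}\|\le1/2$. For every decreasing event $\mathcal D$,*
$$\mathbf P^H(\mathcal D)\le6^m\,\mathbf P^{H_1}(\mathcal D)\,\mathbf P^{H_2}(\mathcal D).$$

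*Proof.* By Theorem 1 we may take $H=H_1+H_2$. Then
$$\mathbf P^H(\mathcal D)=\frac{\|1_{\mathcal D}(\Psi_1\wedge\Psi_2)\|^2}{\|\Psi_1\wedge\Psi_2\|^2}.$$
If $G$ is the matrix of inner products between orthonormal bases of $H_1$ and $H_2$, the denominator is $\det(I-G^*G)\ge(3/4)^m$. Since $\mathcal D$ is closed under taking subsets, $\Psi_1\wedge\Psi_2$ agrees on $\mathcal D$ with $(1_{\mathcal D}\Psi_1)\wedge(1_{\mathcal D}\Psi_2)$. The squared norm of the latter is at most $\binom{2m}m\mathbf P^{H_1}(\mathcal D)\mathbf P^{H_2}(\mathcal D)$. Finally, $\binom{2m}m(4/3)^m\le6^m$. ∎

# 3. Stochastic domination for Wishart spectra of opposite parity

This chapter contains the main result. We prove the lower bound first and then show that its order is attained.

**Theorem 8.** *Let $1\le m\le n$ and $1\le m'\le n'$, and put $a=n-m$, $a'=n'-m'$.*

1. *For every $a\ge1$ there is $c_a>0$ with the following property. If $a-a'$ is odd and $\mathcal X_{m,n}\prec\mathcal X_{m',n'}$, then $m'\ge(1+c_a)m$. If moreover $a=1$ and $m$ is sufficiently large, then $m'>3m/2$.*
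2. *There is an absolute constant $C_0$ such that $\mathcal X_{m,n}\prec\mathcal X_{m',n'}$ whenever $a'\le a$ and $m'\ge C_0n$.*

Thus, for fixed $a>a'\ge 0$, the least number $m'-m$ of additional eigenvalues needed for inclusion is
$$\frac{a-a'}2\quad\text{if }a-a'\text{ is even},\qquad\qquad\Theta(m)\quad\text{if }a-a'\text{ is odd}.$$
We do not determine the best constant in the odd case.

## 3.1 The lower bound

The obstruction is an oscillation of the intensity near zero, whose sign depends on the parity of $a$. Let $J_a$ be the Bessel function, and put
$$F_a(u)=\int_0^uJ_a(2\sqrt v)^2\,dv .$$
The next lemma uses the classical hard edge limit [6].

**Lemma 9.** *Fix $a,a'\ge0$ and $t\ge1$, and suppose that $F_{a'}(tu)<F_a(u)$ for some $u>0$. Then, for all large $m$, the relation $\mathcal X_{m,m+a}\prec\mathcal X_{m',m'+a'}$ implies $m'>tm$.*

*Proof.* The Mehler–Heine formula [13, Theorem 8.1.3] states that
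$$k^{-a}L_k^{(a)}(z/k)\to z^{-a/2}J_a(2\sqrt z)$$
uniformly for bounded $z$. Hence $\varphi_k(u/m)^2=J_a(2\sqrt{ku/m})^2+o(1)$ as $k\to\infty$, uniformly over $m\ge k/t$. Each term with fixed $k$ stays bounded. Taking Riemann sums, for $a$ and for $a'$, we get
$$\frac1m\rho_{m,a}\Big(\frac um\Big)\to\frac{F_a(u)}u,\qquad\frac1m\rho_{\lfloor tm\rfloor,a'}\Big(\frac um\Big)\to\frac{F_{a'}(tu)}u .$$
The intensity $\rho_{m',a'}$ increases with $m'$. So for large $m$ and every $m'\le tm$, we have $\rho_{m',a'}<\rho_{m,a}$ on a neighbourhood of $u/m$. This excludes domination. ∎

*Proof of Theorem 8, part 1.* By Proposition 3 we only need to consider the finitely many $a'<a$, and we know that $m'\ge m+1$.

Put $r=2\sqrt u$. The Bessel recurrences give $(rJ_bJ_{b+1})'=r(J_b^2-J_{b+1}^2)$. Together with
$$J_b(r)=\sqrt{2/(\pi r)}\,\cos(r-b\pi/2-\pi/4)+O(r^{-3/2}),$$
this yields
$$F_b(u)-F_{b+1}(u)=\frac r2J_b(r)J_{b+1}(r)=\frac{(-1)^{b+1}}{2\pi}\cos2r+O(1/r).$$
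Sum over $a'\le b<a$. The number of terms is odd, so
$$F_{a'}(u)-F_a(u)=\frac{(-1)^{a'+1}}{2\pi}\cos2r+O(1/r).$$
This is negative for some $u$. By continuity, $F_{a'}(tu)<F_a(u)$ for some $t>1$. Lemma 9 gives $m'>tm$ for large $m$, and the bound $m'\ge m+1$ covers the remaining $m$ after decreasing $c_a$.

For $a=1$ and $a'=0$, take $u=2$ and $t=3/2$. Integrating the power series of $J_b^2$ gives
$$F_b(u)=\sum_{k\ge0}\frac{(-1)^k(2k+2b)!\;u^{k+b+1}}{k!\,(k+2b)!\,(k+b)!\,(k+b+1)!}.$$
For both $F_0(3)$ and $F_1(2)$, the terms decrease in absolute value from $k=2$ onwards. Stopping at $k=8$ and $k=5$ respectively gives
$$F_0(3)<0.494<0.505<F_1(2).\qquad∎$$

## 3.2 The upper bound

The main step is to lower $a$ by one. We approximate $\sqrt x$ by the modulus of a complex polynomial whose argument turns quickly. This polynomial and its conjugate give two nearly orthogonal subspaces with the same law. Theorem 4 then almost doubles the odds, which compensates for the error of approximation.

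Fix $m\ge1$ and $a\ge1$, and write
$$n=m+a,\qquad V=V_{m,a},\qquad\rho=\rho_{m,a},\qquad\mathbf Q=\mathbf P^V.$$
Below, $C$ and the constants in $O(\cdot)$ are absolute. We need three lemmas, the first of which collects standard facts.

**Lemma 10.** *For a unit vector $f\in V$ and an integer $k\ge1$,*
$$|f|^2\le\rho,\qquad\int\frac{\rho}{x}\le m,\qquad\int x|f'|^2\le m,\qquad\int x^{2k}\rho\le m\,\big(4(n+k)\big)^{2k}.\tag{1}$$
*For $g\ge0$ with $\int g\rho<\infty$,*
$$1-\int|g-1|\rho\ \le\ \mathbf E_{\mathbf Q}\prod_ig(x_i)\ \le\ \exp\int(g-1)\rho.\tag{2}$$

*Proof.* The first bound is Cauchy–Schwarz. The identity $L_j^{(a)}=\sum_{i\le j}L_i^{(a-1)}$ gives $\int\varphi_j^2/x=1/a$, which proves the second. The third follows by integration by parts from the Laguerre equation
$$-(x\varphi_j')'+\frac{(x-a)^2}{4x}\varphi_j=\Big(j+\frac12\Big)\varphi_j .$$
For $j<m$, the three coefficients in the recurrence for $x\varphi_j$ have absolute values at most $n$, $2n$ and $n$. So multiplication by $x$ maps $V_{m,a}$ to $V_{m+1,a}$ with norm at most $4n$. Iterating proves the fourth bound.

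The lower bound in (2) follows from $\prod_i g(x_i)\ge1-\sum_i(1-g(x_i))_+$. By Andréief's identity, the expectation is the determinant of the positive semidefinite matrix $(\int g\varphi_i\varphi_j)_{i,j<m}$. It is therefore at most $(m^{-1}\int g\rho)^m\le\exp\int(g-1)\rho$. ∎

Let $\lambda$ be a large integer, to be chosen independently of $m$ and $a$. Set
$$N=\lambda n,\qquad R=1000N,$$
$$b(x)=\sqrt{x\max(R-x,\,R/2)},\qquad\omega(x)=\Big(N+\frac12\Big)\int_0^x\frac{dy}{b(y)} .$$

**Lemma 11.** *For $\lambda$ larger than an absolute constant, there are complex polynomials $U_+,U_-$ of degree at most $3N$ such that the functions $h_\pm(x)=U_\pm(x)/\sqrt{x/R}$ and $g_\pm=|h_\pm|^2$ satisfy*
$$g_+\ge1\ \text{ on }(0,\infty),\qquad g_-\le1\ \text{ on }(0,R),\tag{3}$$
$$\int_{R/2}^\infty(1+g_\pm)^4\rho\le e^{-N},\tag{4}$$
$$\int_0^\infty\Big(|g_\pm-1|+|h_\pm-e^{i\omega}|^2\Big)\rho\le\frac C\lambda.\tag{5}$$

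*Proof.* Let $\xi$ have density proportional to $(\sin(Nt/2)/\sin(t/2))^4$ on $[-\pi,\pi]$. This is the Jackson kernel. It is an even trigonometric polynomial of degree $2N-2$, and $\mathbf E\xi^2\le C/N^2$ [5, Chapter 7]. We may therefore assume $\mathbf E\cos\xi\ge1/2$. Define
$$A_+(t)=\frac{\mathbf E|\sin(t+\xi)|}{\mathbf E\cos\xi},\qquad A_-(t)=\sin t\;\mathbf E\operatorname{sgn}\sin(t+\xi).$$
These are even trigonometric polynomials of degree less than $2N$, bounded by $2$ in absolute value.

For $0<t<\pi$, put $\sigma=\sin t$ and $s_\pm=A_\pm(t)/\sigma$. We have $\mathbf E\sin(t+\xi)=\sigma\,\mathbf E\cos\xi$ and $\sin(t+\xi)\ge\sigma-|\xi|$. Hence
$$0\le s_+-1\le\frac4\sigma\,\mathbf E(|\xi|-\sigma)_+,\qquad0\le1-s_-\le2\,\mathbf P(|\xi|>\sigma).$$
Using the first and second moments of $|\xi|$, we obtain
$$|s_-|\le1\le s_+,\qquad|s_\pm-1|\le C\min\Big(\frac1{N\sigma},\frac1{N^2\sigma^2}\Big).\tag{6}$$

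Substitute $x=R\sin^2(t/2)$, so that $\cos t=1-2x/R$. With $\psi=(N+\frac12)t$, define
$$U_\pm(x)=A_\pm(t)\,\frac{\cos\psi}{2\cos(t/2)}+i\sin(t/2)\sin\psi .$$
The quotient $\cos\psi/\cos(t/2)$ is a polynomial of degree $N$ in $\cos t$, bounded by $2N+1$. The imaginary part of $U_\pm$ equals $(-1)^Ny\,T_{2N+1}(y)$, where $y=\sqrt{x/R}$ and $T_{2N+1}$ is the Chebyshev polynomial. So $U_\pm$ is a polynomial in $x$ of degree at most $3N$, and $|U_\pm|\le2N+2$ on $[0,R]$. On $(0,R)$ we have
$$h_\pm=s_\pm\cos\psi+i\sin\psi,\qquad g_\pm=1+(s_\pm^2-1)\cos^2\psi.\tag{7}$$
This proves (3) on $(0,R)$. For $x\ge R$ we have $|\operatorname{Im}h_+|=T_{2N+1}(y)\ge1$, which completes (3).

A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $(2z)^d$ at every $z\ge1$, by Chebyshev's extremal inequality. Thus, for $x\ge R/2$ and $N\ge4$,
$$|h_\pm(x)|\le\sqrt2\,(2N+2)\,(4x/R)^{3N}\le(4x/R)^{4N}.$$
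Since $4x/R\ge2$ there, $(1+g_\pm)^4\le(4x/R)^{36N}$. Apply (1) with $k=18N$, and use $n\le N$. The integral in (4) is then at most $N(304/1000)^{36N}\le e^{-N}$.

For $x\le R/2$ we have $\psi=\omega(x)$, because $dt/dx=1/\sqrt{x(R-x)}$. We also have $\sigma^2\ge2x/R$. By (6) and (7),
$$|g_\pm-1|+|h_\pm-e^{i\omega}|^2\le2|s_\pm-1|+2|s_\pm-1|^2\le\frac C{N^2\sigma^2}\le\frac{C}{Nx}.$$
By (1), this range contributes at most $Cm/N\le C/\lambda$ to (5). By (4), the range $x>R/2$ contributes at most $3e^{-N}\le 3/\lambda$. ∎

Put $V'=V_{m+3N,\,a-1}$. By the definition of $h_\pm$, the four $m$-dimensional spaces $h_\pm V$ and $\overline{h_\pm}\,V$ all lie in $V'$.

**Lemma 12.** *For $h=h_+$ and for $h=h_-$, we have $\|\Pi_{hV}\Pi_{\bar hV}\|\le C\lambda^{-1/2}$.*

*Proof.* Let $f_1,f_2\in V$ be unit vectors, and put $F=f_1\overline{f_2}$. By (1) and (5), $\|(h-e^{i\omega})f_j\|\le C\lambda^{-1/2}$. Hence $\|hf_1\|$ and $\|\bar hf_2\|$ are $1+O(\lambda^{-1/2})$, and
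$$\langle hf_1,\bar hf_2\rangle=\int h^2F=\int e^{2i\omega}F+O(\lambda^{-1/2}).$$
We have $2\omega'=(2N+1)/b$, $b\le\sqrt{Rx}$ and $|b'|\le\frac12\sqrt{R/x}$. Also, $bF$ vanishes at zero and at infinity. Integration by parts, followed by Cauchy–Schwarz and (1), gives
$$\Big|\int e^{2i\omega}F\Big|\le\frac{\sqrt R}{2N+1}\int\Big(\sqrt x\,|F'|+\frac{|F|}{2\sqrt x}\Big)\le\frac{3\sqrt{Rm}}{2N+1}\le C\lambda^{-1/2}.\qquad∎$$

*Proof of Theorem 8, part 2.* We first show that $\mathbf Q\prec\mathbf P':=\mathbf P^{V'}$ when $\lambda$ is a sufficiently large absolute constant.

The spaces $h_\pm V$ and $\overline{h_\pm}\,V$ define the same law $\mathbf P_\pm$, with
$$\frac{d\mathbf P_\pm}{d\mathbf Q}=\frac1{Z_\pm}\prod_ig_\pm(x_i).$$
By (2) and (5), $Z_\pm=1+O(1/\lambda)$. Any two orthogonal projections satisfy $\|\Pi_1+\Pi_2\|\le1+\|\Pi_1\Pi_2\|$. So, by Lemma 12, Theorem 4 applies with $c_1=c_2=10/11$ once $\lambda$ is large. For every increasing event $\mathcal A$, it gives
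$$\operatorname{odds}\big(\mathbf P'(\mathcal A)\big)\ge\tfrac{20}{11}\operatorname{odds}\big(\mathbf P_\pm(\mathcal A)\big).\tag{8}$$

Fix such an event, and put $p=\mathbf Q(\mathcal A)$, $\mathcal D=\mathcal A^c$ and $\delta=1-p$. We need an estimate for $\mathbf P_-(\mathcal D)$. Let $Y=\prod_ig_-(x_i)$, and let $\mathcal B$ be the event that some point lies in $[R,\infty)$. By (3), $Y\le1$ outside $\mathcal B$, and
$$Y^41_{\mathcal B}\le\prod_i\big(1+g_-(x_i)^4\,1_{\{x_i\ge R\}}\big)-1 .$$
By (2) and (4), the right side has $\mathbf Q$-expectation at most $2e^{-N}$. Hölder's inequality now gives
$$\mathbf P_-(\mathcal D)\le Z_-^{-1}\big(\delta+2e^{-N/4}\delta^{3/4}\big).\tag{9}$$

There are three cases. In each, the required size of $\lambda$ is absolute, because $N\ge\lambda m$.

*Case 1: $p\le1/2$.* By (3), $\mathbf P_+(\mathcal A)\ge p/Z_+\ge0.9p$. Since $1-0.9p\le1.1(1-p)$, we get
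$$\operatorname{odds}\big(\mathbf P_+(\mathcal A)\big)\ge\tfrac9{11}\operatorname{odds}(p).$$
As $\frac{20}{11}\cdot\frac9{11}>1$, inequality (8) gives $\mathbf P'(\mathcal A)\ge p$.

*Case 2: $e^{-N/2}\le\delta<1/2$.* By (9), $\mathbf P_-(\mathcal D)\le Z_-^{-1}(1+2e^{-N/8})\delta\le1.1\delta$. Hence
$$\operatorname{odds}\big(\mathbf P_-(\mathcal A)\big)\ge\frac{1-1.1\delta}{1.1\delta}\ge\tfrac9{11}\operatorname{odds}(p),$$
and (8) again gives $\mathbf P'(\mathcal A)\ge p$.

*Case 3: $\delta<e^{-N/2}$.* By (9), $\mathbf P_-(\mathcal D)\le2\delta^{3/4}$. Lemma 7, applied to $h_-V$ and $\overline{h_-}\,V$, gives
$$\mathbf P'(\mathcal D)\le4\cdot6^m\delta^{3/2}\le4\cdot6^me^{-N/4}\,\delta\le\delta .$$

We have proved that $\mathcal X_{m,m+a}\prec\mathcal X_{M,M+a-1}$ for every $a\ge1$, where $M=m+3\lambda n$.

Now let $a'\le a$ and $m'\ge(3\lambda+1)n$. If $a-a'$ is even, Proposition 3 applies directly. If it is odd, then $a-1-a'$ is even and non-negative, and $m'\ge M+(a-1-a')/2$. Proposition 3 then gives $\mathcal X_{M,M+a-1}\prec\mathcal X_{m',n'}$. So we may take $C_0=3\lambda+1$. ∎

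# 4. Failure of inclusion for the Meixner ensemble

The difficulty noted in [14] for the Meixner ensemble is that no common reference measure making the two kernels nested was available. In this chapter we show that, in the coordinates of last passage percolation, none exists, because inclusion itself fails.

Fix $0<q<1$ and $m\le n$. Let $(h_1,\dots,h_m)$ have law on $\{0,1,\dots\}^m$ proportional to
$$\prod_{i<j}(h_i-h_j)^2\prod_i\binom{h_i+n-m}{h_i}q^{h_i},$$
and put $\mathcal M_{m,n}=\{h_i-m+1:\ i\le m\}$. By Johansson [8], $\max\mathcal M_{m,n}$ has the law of the last passage time $G(m,n)$ with independent geometric weights of parameter $q$.

**Theorem 13.** *For all $2\le m\le n$ and $0<q<1$, there is no coupling with $\mathcal M_{m-1,n+1}\subset\mathcal M_{m,n}$.*

The theorem concerns whole configurations and does not contradict the ordering of their rightmost points. In the proof, the two kernels differ by a non-symmetric term of rank one. The pair is thus a classical counterpart of the three-point biorthogonal counterexample in [14, Chapter 3].

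*Proof.* Translate both sets by $m-1$. Put $a=n-m$, $v=-a-1$ and $w(x)=\binom{x+a}xq^x$. The larger set becomes the orthogonal polynomial ensemble with $m$ points and weight $w$. The smaller one has $m-1$ points and weight proportional to $x(x-v)w(x)$.

Let $\pi_k$ be the orthonormal polynomials for $w$, and let $K(x,y)=\sum_{k<m}\pi_k(x)\pi_k(y)$. The zeros of each $\pi_k$ are positive, so $\pi_k(0)\pi_k(v)>0$ and $K(0,v)>0$. As in Christoffel's formula, set
$$\widetilde K(x,y)=K(x,y)-\frac{K(x,v)K(0,y)}{K(0,v)} .$$
This kernel vanishes at $x=0$ and at $y=v$, and it reproduces every polynomial of degree less than $m$ that vanishes at $0$. So $\widetilde K(x,y)/(x(y-v))$ is the reproducing kernel of the polynomials of degree less than $m-1$ for the weight $y(y-v)w(y)$. Consequently, the larger and smaller sets have correlation functions $\det K(x_i,x_j)$ and $\det\widetilde K(x_i,x_j)$ with respect to $w$.

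The polynomials $P(x)=K(x,v)$ and $K(0,x)$ are orthogonal polynomials of degree $m-1$ for the weights $(x-v)w(x)$ and $xw(x)$ respectively. These weights are translates of each other up to a constant, since $(x+1)w(x+1)=q(x-v)w(x)$. Comparing leading coefficients shows that $K(0,x)$ is a positive multiple of $P(x-1)$. Hence
$$\widetilde K(x,y)=K(x,y)-c\,P(x)P(y-1)\qquad\text{for some }c>0.\tag{10}$$

The zeros of $P$ are simple and positive, and there is an integer strictly between any two of them [13, Theorems 3.3.1 and 3.41.2]. Let $z$ be a zero, and suppose that an inclusion coupling exists.

If $z$ is not an integer, take $x=\lceil z\rceil$. Then $P(x)P(x-1)<0$, so (10) gives $\widetilde K(x,x)>K(x,x)$. This contradicts the ordering of the intensities.

If $z$ is an integer, then $P(z-1)P(z+1)\ne0$. By (10), the intensities agree at $z$ and at $z+1$. The coupled sets therefore agree almost surely on $\{z,z+1\}$, so their two-point functions agree there too. By (10), this says
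$$K(z,z+1)\,P(z+1)\,P(z-1)=0 .$$
Together with $P(z)=0$, we obtain
$$K(v,z)=K(z,z+1)=K(z+1,0)=0 .$$
By the Christoffel–Darboux formula, for $x\neq y$ we have $K(x,y)=0$ exactly when the non-zero vectors $(\pi_m(x),\pi_{m-1}(x))$ and $(\pi_m(y),\pi_{m-1}(y))$ are parallel. The vectors at $v$, $z$, $z+1$ and $0$ are thus all parallel. Hence $K(0,v)=0$, a contradiction. ∎

# References

[1] J. Baslingker. Stochastic domination in beta ensembles. arXiv:2304.09236.

[2] J. Baslingker. Optimal upper tail estimates for the edge eigenvalues of β-ensembles. arXiv:2610.11239.

[3] R. Basu and S. Ganguly. Connecting eigenvalue rigidity with polymer geometry: diffusive transversal fluctuations under large deviation. arXiv:1902.09510.

[4] J. Borcea, P. Brändén and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.

[5] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

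[6] P. J. Forrester. The spectrum edge of random matrix ensembles. *Nuclear Phys. B* 402, 1993.

[7] A. Goldman. The Palm measure and the Voronoi tessellation for the Ginibre process. *Ann. Appl. Probab.* 20, 2010.

[8] K. Johansson. Shape fluctuations and random matrices. *Comm. Math. Phys.* 209, 2000.

[9] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS* 98, 2003.

[10] R. Lyons. Determinantal probability: basic properties and conjectures. *Proceedings of the ICM*, 2014. arXiv:1406.2707.

[11] R. Lyons and J. E. Steif. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. *Duke Math. J.* 120, 2003.

[12] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[13] G. Szegő. *Orthogonal Polynomials*, fourth edition. American Mathematical Society, 1975.

[14] R. Tripathi. *Determinantal processes and stochastic domination*. Master's thesis, Indian Institute of Science, 2019. arXiv:2009.09141.
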